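\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{float}
\usepackage[colorlinks, linkcolor=blue, citecolor=red]{hyperref}
\floatstyle{plain}
\newfloat{algorithm}{thp}{alg}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\la{\lambda}
\newcommand\eps{\varepsilon}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1 , #2 \rangle}
\newcommand\R{\mathbb{R}}
\newcommand\xd{x^\dagger}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{arg\,min}

\begin{document}

\title{On Levenberg-Marquardt type methods with discontinuous surrogate
derivatives for nonlinear ill-posed operator equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
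\maketitle

\begin{abstract}
We study the inertial Levenberg-Marquardt method in Hilbert spaces when the
derivative is replaced by a bounded family of linear operators that satisfies the
tangential cone condition but need not be continuous. Leit\~ao, Lorenz, Rabelo and
Winkler conjectured that their regularization theory extends to such surrogates. We
disprove this. Semi-convergence can fail with an arbitrarily small cone constant and
without inertia, even for the true derivative of an everywhere Fr\'echet
differentiable operator.

We then identify a property of the forward operator that replaces continuity:
perturbations which are asymptotically invisible at the solution remain so throughout
a ball. Under this condition, for standard multipliers and safeguarded or small
constant inertia, the stopped iterates approach the solution set for every surrogate,
uniformly for nearby initial guesses in source sets. If some surrogate has cone
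constant at most $1/10$, the condition is also necessary for this conclusion to hold
with all surrogates of constant $1/2$, on balls of less than half the radius of the
cone condition. If in addition the linearization at the solution is compact and
injective, the equivalence holds for fixed initial guesses, and the condition is
complete continuity of the forward operator.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $X$ and $Y$ be real Hilbert spaces and $F$ a nonlinear operator from a subset of
$X$ to $Y$. We want to recover a solution $\xd$ of
\begin{equation} \label{eq:ip}
F(x) \ = \ y
\end{equation}
from data $y^\delta$ with a known noise level,
\begin{equation} \label{eq:noise}
\norm{y^\delta - y} \ \le \ \delta \, .
\end{equation}
The problem is ill-posed, so a small residual does not imply a small error. We are
interested in operators $F$ that are not continuously differentiable. They arise from
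non-smooth PDEs and from neural networks with piecewise linear activation functions.

\subsection{State of the art}

\paragraph{The Levenberg-Marquardt (LM) method and its inertial version}

The inertial LM method (inLM) of Leit\~ao, Lorenz, Rabelo and Winkler \cite{LLRW24}
reads
\begin{equation} \label{eq:inLM}
w_k = x_k + \alpha_k (x_k - x_{k-1}) , \qquad
x_{k+1} = w_k + (A_k^* A_k + \la_k I)^{-1} A_k^* \big( y^\delta - F(w_k) \big) ,
\end{equation}
with $A_k = F'(w_k)$. For $\alpha_k \equiv 0$ it is the LM method
\cite{Han97,KNS08}. Its analysis follows the scheme used by Hanke, Neubauer and
Scherzer \cite{HNS95} for the Landweber iteration. The tangential cone condition
gives convergence for exact data. Continuity of $F'$ gives stability, that is,
continuous dependence of each iterate on the data. The two together give
semi-convergence: the iterates selected by the discrepancy principle approach a
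solution as $\delta \to 0$.

\paragraph{Surrogate derivatives}

Scherzer \cite{Sch95} observed that $F'(x)$ may be replaced by another linear
operator $G(x)$; see also \cite{Kug03}. If $G$ is discontinuous, the stability step
is no longer available. Clason and Nhu \cite{CN19a} replaced it by a compactness
argument. They treat the Landweber iteration for completely continuous $F$, assuming
in addition that the adjoints $G(x)^*$ are uniformly bounded into one space compactly
embedded in $X$. For the LM method with geometrically decaying multipliers they assume
compactness of $G(\xd)$ and a range invariance condition with small constants
\cite{CN19b}. Banach spaces are considered in \cite{RJ20,BMG26}; the recent paper
\cite{BMG26} again relies on the compact embedding.

The neural network in \cite{LLRW24} satisfies the cone condition only with a
discontinuous surrogate. In \cite[Remark~3.1]{LLRW24} it is conjectured that the
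results of that paper remain true whenever $G$ is uniformly bounded and satisfies the
cone condition. To our knowledge it has remained open whether any further hypothesis
is needed and, if so, which one.

\subsection{Contribution}

We assume that $G$ is bounded and satisfies the cone condition with a constant
$\eta<1$ on a ball of radius $\rho$ around $\xd$. Our results concern the following
property of $F$, stated here for the case of a unique solution. For small $h_j \in X$,
\begin{equation} \label{eq:intro-I}
F(\xd + h_j) - F(\xd) \to 0 \quad \Longrightarrow \quad
\sup_{\norm{x - \xd} < R} \norm{F(x + h_j) - F(x)} \to 0 \, .
\end{equation}
This property does not involve $G$.

\begin{itemize}
\item \emph{The conjecture is false} (Theorem~\ref{th:counter}). One counterexample
is built from the activation function of \cite{LLRW24} and its right derivative. In
another, $F$ is Fr\'echet differentiable at every point and $G = F'$. Thus continuity
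of $F'$ cannot be dropped from the regularization theorem for the LM method.

\item \emph{Property \eqref{eq:intro-I} is sufficient} (Theorem~\ref{th:semi}), for
every surrogate and every $\eta<1$, under the parameter rules (A2), (A3) below and for
initial guesses close enough to $\xd$. The convergence is uniform on source sets. The
theorem covers completely continuous operators with no further hypothesis, range
invariant surrogates with no compactness, and the network of \cite{LLRW24}. Its proof
uses neither stability nor compactness.

\item \emph{Property \eqref{eq:intro-I} is necessary} (Theorem~\ref{th:converse}) if
$\eta \le 1/10$ and $R < \rho/2$. When it fails, the LM method with some surrogate of
cone constant $1/2$ does not converge uniformly on source sets. If moreover $G(\xd)$
is compact and injective, the method regularizes for all such surrogates and all
initial guesses in the ball if and only if $F$ is completely continuous on the closed
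ball.
\end{itemize}

Without \eqref{eq:intro-I} we still obtain convergence for exact data and a bound on
the limiting error. We also show that one additional linear solve restores
convergence (Proposition~\ref{prop:repair}).

\subsection{Outline}

Section~\ref{ssec:2.1} describes the method and collects the basic estimates. Exact
data are treated in Section~\ref{ssec:2.2}, noisy data in Section~\ref{ssec:2.3}, and
the converse result in Section~\ref{ssec:2.4}. Section~\ref{sec:examples} discusses an
elliptic problem and neural networks, and contains the counterexamples.
Section~\ref{sec:conclusions} closes with the questions left open.

\section{The inLM method with surrogate derivatives} \label{sec:iteration}

Let $B_R$ denote the open ball of radius $R$ around $\xd$, and let $F: B_\rho \to Y$
with $0 < \rho \le \infty$ and $F(\xd) = y$. We call $L \in \mathcal{L}(X,Y)$ an
\emph{$\eta$-surrogate at} $x \in B_\rho$ if
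\begin{equation} \label{eq:tcc}
\norm{F(x') - F(x) - L(x'-x)} \ \le \ \eta \, \norm{F(x') - F(x)}
\quad \text{for all } x' \in B_\rho \, .
\end{equation}
A \emph{surrogate derivative with constants} $(\eta, C)$ is a map
$G: B_\rho \to \mathcal{L}(X,Y)$ such that each $G(x)$ is an $\eta$-surrogate at $x$
and $\norm{G(x)} \le C$. No continuity is required. Our assumptions are the following.

\begin{enumerate}[({A}1)]
\item $G$ is a surrogate derivative with constants $\eta \in [0,1)$ and $C > 0$.

\item For some $q \in (\eta,1)$ we have $\la_k \ge \la_{\min} := q C^2/(1-q)$ and
$\tau > (1+\eta)/(q-\eta)$. Moreover, $\sum_k \la_k^{-1} = \infty$.

\item The inertial parameters obey one of two rules:
\begin{enumerate}[(a)]
\item $0 \le \alpha_k \le \alpha < 1$ and $\alpha_k \norm{x_k - x_{k-1}} \le \theta_k$,
for a fixed summable sequence $(\theta_k)$;
\item $\alpha_k \equiv \alpha \in [0, 1/3)$.
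\end{enumerate}
\end{enumerate}

We put $\mu := q - \eta - (1+\eta)/\tau > 0$ and $c_\eta := (1+\eta)/(1-\eta)$. The
initial error is measured by
$$
d(x_0) := \norm{x_0 - \xd} + \textstyle\sum_k \theta_k \ \text{ under rule (a)} , \qquad
d(x_0) := \tfrac{11}{10} \norm{x_0 - \xd} \ \text{ under rule (b)} .
$$

\subsection{Description of the method} \label{ssec:2.1}

Algorithm~\ref{alg:inLM} is the iteration \eqref{eq:inLM} with $A_k = G(w_k)$, stopped
by the discrepancy principle.

\begin{algorithm}[h!]
\begin{center}
\fbox{\parbox{12cm}{
$[0]$ given $x_0$, $y^\delta$ and $\delta \ge 0$, set $x_{-1} := w_0 := x_0$ and $k := 0$;
\medskip

$[1]$ {\bf while} $r_k := y^\delta - F(w_k)$ satisfies $\norm{r_k} > \tau\delta$ {\bf do}
\smallskip

\qquad $[1.1]$ $A_k := G(w_k)$; \ $p_k := (A_k A_k^* + \la_k I)^{-1} r_k$; \
$s_k := A_k^* p_k$;
\smallskip

\qquad $[1.2]$ $x_{k+1} := w_k + s_k$;
\smallskip

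\qquad $[1.3]$ $w_{k+1} := x_{k+1} + \alpha_{k+1}(x_{k+1} - x_k)$; \ $k := k+1$;
\medskip

$[2]$ $k^* := k$; \ {\bf return} $w_{k^*}$.
}}
\end{center} \vskip-0.4cm
\caption{The inLM method with a surrogate derivative.} \label{alg:inLM}
\end{algorithm}

\begin{remark}[Comments on Algorithm~\ref{alg:inLM}]
For $\delta = 0$ we allow $k^* = \infty$. Rule (a) is the part of
\cite[Assumption~2.4]{LLRW24} that we need; under it, $\alpha_k$ may depend on the
iterates in any way. The LM method is the case $\alpha = 0$, $\theta_k = 0$, in which
$d(x_0) = \norm{x_0 - \xd}$.
\end{remark}

From \eqref{eq:tcc} we have, for $x, x' \in B_\rho$,
\begin{equation} \label{eq:equiv}
(1-\eta) \norm{F(x') - F(x)} \ \le \ \norm{G(x)(x'-x)} \ \le \
(1+\eta) \norm{F(x') - F(x)} \, .
\end{equation}
In particular $F$ is Lipschitz continuous. Let $A := G(\xd)$ and let $P$ be the
orthogonal projection onto $N(A)^\perp$. By \eqref{eq:equiv}, the solution set of
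\eqref{eq:ip} in $B_\rho$ is $S = (\xd + N(A)) \cap B_\rho$. The solution nearest to
$x \in B_\rho$ is $x - P(x - \xd)$, so that $\dist(x,S) = \norm{P(x - \xd)}$.

For $\eps > 0$ let $Q_\eps$ be the spectral projection of $A^*A$ for the interval
$(0,\eps^2]$. Then
\begin{equation} \label{eq:Q}
\norm{A Q_\eps} \le \eps , \qquad \norm{(P - Q_\eps) h} \le \eps^{-1} \norm{Ah} ,
\qquad \lim_{\eps \to 0} Q_\eps h = 0 \qquad (h \in X).
\end{equation}

The first lemma shows that the cone condition by itself ties together the surrogates
at different points. Terms with $\rho = \infty$ in the denominator are read as zero.

\begin{lemma} \label{lem:compare}
Let (A1) hold, $x, x' \in B_\rho$ and $t := \rho - \norm{x' - \xd}$. For all $h \in X$,
\begin{equation} \label{eq:diff}
\norm{(G(x) - G(x'))h} \ \le \ \frac{2\eta}{1-\eta} \norm{G(x')h}
+ \frac{\eta}{t} \norm{F(x) - F(x')} \, \norm{h} \, .
\end{equation}
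Consequently,
\begin{align}
\norm{G(x)h} & \le c_\eta \norm{G(x')h} + \frac{\eta}{t} \norm{F(x) - F(x')} \, \norm{h} ,
\label{eq:comp} \\
\norm{G(x)h} & \le c_\eta \norm{Ah} + \frac{\eta}{\rho} \norm{F(x) - y} \, \norm{h} .
\label{eq:compA}
\end{align}
\end{lemma}
\begin{proof}
Let $\norm{h} = 1$, $0 < t' < t$ and $z_\pm := x' \pm t'h \in B_\rho$. By
\eqref{eq:equiv}, $\norm{F(z_\pm) - F(x')} \le g := t' \norm{G(x')h}/(1-\eta)$. Put
$$
a_\pm := F(z_\pm) - F(x) - G(x)(z_\pm - x) , \qquad
b_\pm := F(z_\pm) - F(x') - G(x')(z_\pm - x') .
$$
Then $\norm{b_\pm} \le \eta g$ and $\norm{a_\pm} \le \eta g + \eta\norm{F(x) - F(x')}$.
Moreover,
$$
(b_+ - b_-) - (a_+ - a_-) \ = \ 2t' \, (G(x) - G(x'))h \, .
$$
Dividing by $2t'$ and letting $t' \to t$ gives \eqref{eq:diff}, and hence
\eqref{eq:comp}. Estimate \eqref{eq:compA} is the case $x' = \xd$.
\end{proof}

The next estimate is \cite[Proposition~2.11]{LLRW24}. We repeat the short proof
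because we need it for other data and other operators as well.

\begin{lemma} \label{lem:gain}
Let $L$ be an $\eta$-surrogate at $w \in B_\rho$, let $q \in (0,1)$, $\la > 0$ and
$q\norm{L}^2 \le (1-q)\la$. Let $z \in B_\rho$ and $\norm{y' - F(z)} \le \delta$. Put
$r := y' - F(w)$, $p := (LL^* + \la I)^{-1} r$ and $s := L^*p$. Then
$q \norm{r} \le \la \norm{p} \le \norm{r}$ and
$$
\norm{w - z}^2 - \norm{w + s - z}^2 \ \ge \
\norm{s}^2 + 2 \norm{p} \big[ (q-\eta) \norm{r} - (1+\eta)\delta \big] .
$$
\end{lemma}
\begin{proof}
The first claim holds because the spectrum of $LL^* + \la I$ lies in $[\la, \la/q]$. It
gives $\ip{p}{r} = \norm{s}^2 + \la\norm{p}^2 \ge \norm{s}^2 + q \norm{p} \norm{r}$. By
\eqref{eq:tcc}, $\norm{L(z-w) - r} \le \eta \norm{r} + (1+\eta)\delta$. Since the left
hand side of the second claim equals $2\ip{p}{L(z-w)} - \norm{s}^2$, the claim follows.
\end{proof}

\begin{propo} \label{prop:bound}
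Let (A1)--(A3) and \eqref{eq:noise} hold, and let $d := d(x_0) < \rho$. Then:
\\[1ex]
a) $\norm{w_k - \xd} \le d$ for $k \le k^*$, and
$2\mu \sum_{k < k^*} \norm{p_k} \norm{r_k} \le d^2$.
\\[1ex]
b) If $\delta > 0$, then $k^*$ is finite.
\\[1ex]
c) There are numbers $e_m \ge 0$ such that
$$
\norm{w_k - z} \ \le \ \tfrac32 \norm{w_m - z} + e_m
\qquad \text{for } z \in S , \ m \le k \le k^* .
$$
For each $\gamma > 0$, the number of indices $m \le k^*$ with $e_m > \gamma$ is bounded
in terms of $\gamma$, $\alpha$, $(\theta_k)$ and an upper bound for $d$.
\end{propo}
\begin{proof}
Put $g_k := 2\mu \norm{p_k} \norm{r_k}$. If $k < k^*$, $w_k \in B_\rho$ and $z \in S$,
then Lemma~\ref{lem:gain} gives
\begin{equation} \label{eq:fejer}
\norm{x_{k+1} - z}^2 + \norm{s_k}^2 + g_k \ \le \ \norm{w_k - z}^2 .
\end{equation}

{\bf Rule (a):} Let $E_k := \big( \norm{w_k - z}^2 + \sum_{m \le i < k} g_i \big)^{1/2}$.
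By \eqref{eq:fejer} and the triangle inequality in $X \times \R$,
\begin{equation} \label{eq:mink}
E_{k+1} \ \le \ E_k + \norm{w_{k+1} - x_{k+1}} \ \le \ E_k + \theta_{k+1} \, .
\end{equation}
With $m = 0$ and $z = \xd$, induction gives Assertion~(a). Assertion~(c) follows with
$e_m := \sum_{i > m} \theta_i$.

{\bf Rule (b):} We use the Lyapunov function of Alvarez and Attouch \cite{AA01}. With
$v_k := x_k - x_{k-1}$, let
$H_k := \norm{x_k - z}^2 - \alpha \norm{x_{k-1} - z}^2 + 2\alpha \norm{v_k}^2$. We have
\begin{align*}
\norm{w_k - z}^2 & = (1+\alpha) \norm{x_k - z}^2 - \alpha \norm{x_{k-1} - z}^2
   + \alpha(1+\alpha) \norm{v_k}^2 , \\
\norm{s_k}^2 & = \norm{v_{k+1} - \alpha v_k}^2
   \ge (1-\alpha) \norm{v_{k+1}}^2 - \alpha(1-\alpha) \norm{v_k}^2 .
\end{align*}
Hence \eqref{eq:fejer} yields $H_{k+1} + (1-3\alpha)\norm{v_{k+1}}^2 + g_k \le H_k$.
Writing $u := w_k - z$, one finds
$H_k = (1-\alpha)\norm{u}^2 + 2\alpha^2 \ip{u}{v_k} + (\alpha - \alpha^2 - \alpha^3)\norm{v_k}^2$.
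Therefore
$$
(1 - \alpha - \alpha^2) \norm{w_k - z}^2 \ \le \ H_k \ \le \ \norm{w_k - z}^2 + \norm{v_k}^2 .
$$
For $z = \xd$ we have $H_0 = (1-\alpha)\norm{x_0 - \xd}^2$, and
$(1-\alpha)/(1-\alpha-\alpha^2) \le 6/5$. Induction gives Assertion~(a) and
$\sum_{k \le k^*} \norm{v_k}^2 \le d^2/(1-3\alpha)$. Since $1 - \alpha - \alpha^2 \ge 5/9$,
Assertion~(c) holds with $e_m := \frac32 \norm{v_m}$.

Finally, $\norm{p_k}\norm{r_k} \ge q \tau^2 \delta^2 \la_k^{-1}$ for $k < k^*$. Thus
Assertion~(b) follows from Assertion~(a) and (A2).
\end{proof}

\begin{lemma} \label{lem:dist}
Under the assumptions of Proposition~\ref{prop:bound}, for $m \le k^*$ and $\eps > 0$,
$$
\dist(w_m, S) \ \le \ \norm{Q_\eps (x_0 - \xd)}
+ \frac{1}{1-\alpha} \sum_{k < m} \norm{Q_\eps s_k} + \frac{2}{\eps} \norm{F(w_m) - y} .
$$
Moreover, for $k < k^*$,
\begin{equation} \label{eq:Qs}
\norm{Q_\eps s_k} \ \le \ \norm{G(w_k) Q_\eps} \, \norm{p_k} \ \le \
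\Big( c_\eta \eps + \frac{2\eta}{\rho} \norm{r_k} \Big) \norm{p_k} \, .
\end{equation}
\end{lemma}
\begin{proof}
From $x_{k+1} - x_k = \alpha_k (x_k - x_{k-1}) + s_k$ we get
$$
w_m - x_0 \ = \ \sum_{k<m} \big( 1 + \alpha_{k+1} + \alpha_{k+1}\alpha_{k+2} + \dots
+ \alpha_{k+1} \cdots \alpha_m \big) s_k \, .
$$
The coefficients lie in $[1, (1-\alpha)^{-1}]$, which bounds $\norm{Q_\eps(w_m - \xd)}$.
The part $(P - Q_\eps)(w_m - \xd)$ is bounded by \eqref{eq:Q} and \eqref{eq:equiv}.
Estimate \eqref{eq:Qs} follows from \eqref{eq:compA}, because
$\norm{F(w_k) - y} \le 2\norm{r_k}$ for $k < k^*$.
\end{proof}

\subsection{Strong convergence for exact data} \label{ssec:2.2}

For exact data, continuity of $G$ plays no role, as is known for the Landweber
iteration \cite{CN19a}. The use of indices of minimal residual goes back to
\cite{HNS95}.

\begin{theorem}[Convergence] \label{th:conv}
Let (A1)--(A3) hold, $\delta = 0$ and $d(x_0) < \rho$. Either Algorithm~\ref{alg:inLM}
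stops at a solution, or $(x_k)$ and $(w_k)$ converge strongly to the same element of $S$.
\end{theorem}
\begin{proof}
Let $k^* = \infty$. By Proposition~\ref{prop:bound}~(a), the series
$\sum_k \la_k^{-1} \norm{r_k}^2$ converges. Hence there are $m_i \to \infty$ with
$0 < \norm{r_{m_i}} = \min_{k \le m_i} \norm{r_k} \to 0$.

Fix $\gamma > 0$ and put $\eps_i := \norm{r_{m_i}}/\gamma$. For $k < m_i$, \eqref{eq:Qs}
bounds $\norm{Q_{\eps_i} s_k}$ by the summable sequence
$(c_\eta/\gamma + 2\eta/\rho) \norm{p_k} \norm{r_k}$. For fixed $k$ we have
$Q_{\eps_i} s_k \to 0$. Dominated convergence and Lemma~\ref{lem:dist} give
$\limsup_i \dist(w_{m_i}, S) \le 2\gamma$. Thus $\dist(w_{m_i}, S) \to 0$.

By Proposition~\ref{prop:bound}~(c), $e_{m_i} \to 0$ and
$\norm{w_k - w_l} \le 3 \dist(w_{m_i}, S) + 2 e_{m_i}$ for $k, l \ge m_i$. So $(w_k)$
converges, and its limit lies in $S$. Then $r_k \to 0$, and
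$x_{k+1} - w_k = s_k \to 0$.
\end{proof}

\subsection{Regularization properties} \label{ssec:2.3}

For noisy data, a discontinuous surrogate may push the iterates in directions that the
data hardly see. The following notions describe this effect.

\begin{defin}
A bounded sequence $(h_j) \subset N(A)^\perp$ is \emph{invisible} if $A h_j \to 0$.
For $0 < R \le \rho$, the operator $F$ satisfies the \emph{invariance condition} if
\begin{equation} \tag{$\mathrm{I}_R$}
\sup_{x \in B_R} \norm{G(x) h_j} \to 0 \quad \text{for every invisible sequence } (h_j) .
\end{equation}
A bounded sequence $(x^j) \subset X$ is a \emph{source sequence} if
$\sup_j \norm{Q_\eps (x^j - \xd)} \to 0$ as $\eps \to 0$.
\end{defin}

Constant sequences are source sequences. So is every sequence in a source set
$\{ \xd + (A^*A)^\nu v : \norm{v} \le E \}$ with $\nu > 0$. Thus convergence along all
source sequences of initial guesses includes uniform convergence on such sets.

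By \eqref{eq:equiv}, two surrogates at the same point, with constants below one, define
equivalent seminorms. Hence invisibility and $(\mathrm{I}_R)$ depend on $F$ alone. For
injective $A$ and $R < \rho$, condition $(\mathrm{I}_R)$ is \eqref{eq:intro-I} for
sequences with $\norm{h_j} \le \min\{1, \rho - R\}$. Part~(b) of the next lemma shows
that source sequences do not depend on $G$ either.

\begin{lemma} \label{lem:invisible}
Let (A1) hold.
\\[1ex]
a) Invisible sequences converge weakly to zero.
\\[1ex]
b) A bounded sequence $(x^j)$ is a source sequence if and only if
$\ip{x^j - \xd}{h_j} \to 0$ for every invisible $(h_j)$.
\\[1ex]
c) If $R < \rho$ and $(\mathrm{I}_{R'})$ holds for all $R' < R$, then $(\mathrm{I}_R)$
holds, even with the supremum taken over $\overline{B}_R$.
\end{lemma}
\begin{proof}
(a) We have $\ip{h_j}{A^*v} \to 0$ for all $v$, and the range of $A^*$ is dense in
$N(A)^\perp$.

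(b) Let $u_j := x^j - \xd$. By \eqref{eq:Q},
$|\ip{u_j}{h_j}| \le \norm{Q_\eps u_j} \norm{h_j} + \eps^{-1} \norm{u_j} \norm{A h_j}$,
which proves one direction. If $(x^j)$ is not a source sequence, there are
$\eps_i \to 0$ and $j_i$ with $\inf_i \norm{Q_{\eps_i} u_{j_i}} > 0$. By \eqref{eq:Q} we
may take $(j_i)$ strictly increasing. Put $h_{j_i} := Q_{\eps_i} u_{j_i}$, and
$h_j := 0$ for all other $j$. Then $(h_j)$ is invisible and $\ip{u_j}{h_j} \not\to 0$.

(c) Given $x \in \overline{B}_R$, choose $x' \in B_{R'}$ with
$\norm{x - x'} \le 2(R - R')$. By \eqref{eq:comp},
$\norm{G(x)h_j} \le c_\eta \norm{G(x')h_j} + c \, (R - R')$, with $c$ independent of $x$,
$j$ and $R'$. Let first $j \to \infty$ and then $R' \to R$.
\end{proof}

As usual, $F$ is called completely continuous on a set if it maps weakly convergent
sequences $x_j \rightharpoonup x$ in that set to strongly convergent ones,
$F(x_j) \to F(x)$.

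\begin{propo} \label{prop:suff}
Under (A1), each of the following implies $(\mathrm{I}_R)$:
\\[1ex]
a) the range of $A$ is closed, for instance because $X$ or $Y$ is finite dimensional;
\\[1ex]
b) $\norm{G(x)h} \le c \norm{Ah} + \norm{Kh}$ for all $x \in B_R$ and $h \in X$, with a
constant $c$ and a compact operator $K$ (the case $K = 0$ is range invariance);
\\[1ex]
c) $\rho = \infty$;
\\[1ex]
d) $R < \rho$ and $F$ is completely continuous on $\overline{B}_R$, for instance
because every $G(x)$ is compact.
\end{propo}
\begin{proof}
In case (a), invisible sequences converge to zero in norm. Case (b) follows from
Lemma~\ref{lem:invisible}~(a), and case (c) from \eqref{eq:compA}.

In case (d), let $R' < R$ and $x_j \in B_{R'}$. Scale the invisible sequence so that
$\norm{h_j} \le R - R'$. Along any subsequence with $x_j \rightharpoonup x$, both
$F(x_j)$ and $F(x_j + h_j)$ tend to $F(x)$. By \eqref{eq:equiv}, $G(x_j)h_j \to 0$. Thus
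$(\mathrm{I}_{R'})$ holds, and Lemma~\ref{lem:invisible}~(c) applies. If every $G(x)$ is
compact, complete continuity follows from \eqref{eq:equiv}.
\end{proof}

We come to the first main result. Its proof never compares the noisy iteration with
the exact one. It selects, for each run separately, a range of residuals on which that
run does little work.

\begin{theorem}[Semi-convergence] \label{th:semi}
Let (A1)--(A3) hold and $0 < R \le \rho$. Let $(x_0^j)$ be a source sequence with
$d(x_0^j) < R$, and put $D := \sup_j d(x_0^j)$. Let $0 < \delta_j \to 0$ and
$\norm{y^j - y} \le \delta_j$. Denote by $w^j$ the output of Algorithm~\ref{alg:inLM}
for $(x_0^j, y^j, \delta_j)$.
\\[1ex]
a) With no further assumption,
$$
\limsup_{j\to\infty} \ \dist(w^j, S) \ \le \ \frac{3 \eta D^2}{2\mu (1-\alpha) \rho} \, .
$$
b) If $(\mathrm{I}_R)$ holds, then $\dist(w^j, S) \to 0$.
\\[1ex]
c) Suppose that $(\mathrm{I}_R)$ holds, that $x_0^j = x_0$ for all $j$, and that
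$N(A) \subset N(G(x))$ for $x \in B_R$ (as is the case if $A$ is injective or
$\rho = \infty$). Then $(w^j)$ converges strongly to the solution nearest to $x_0$.
\end{theorem}
\begin{proof}
Suppose that $\kappa \ge 0$ and that $\omega(\eps) \ge \eps$ tends to zero with $\eps$
and satisfies
\begin{equation} \label{eq:omega}
\norm{G(x) Q_\eps} \ \le \ \omega(\eps) + \kappa \norm{F(x) - y}
\qquad (x \in B_R , \ \eps > 0) .
\end{equation}
By \eqref{eq:compA} this is always possible with $\kappa = \eta/\rho$. Under
$(\mathrm{I}_R)$ it is possible with $\kappa = 0$, because unit vectors in the ranges of
$Q_{\eps_j}$, $\eps_j \to 0$, form an invisible sequence. Put $M := D^2/(2\mu)$.
Assertions~(a) and~(b) both follow from
\begin{equation} \label{eq:goal}
\limsup_{j\to\infty} \ \dist(w^j, S) \ \le \ 3\kappa M / (1-\alpha) \, .
\end{equation}

{\bf Step 1: choice of scales.}
Fix $\gamma \in (0,1)$. By Proposition~\ref{prop:bound}~(c), in each run at most $N$
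indices have $e_m > \gamma$, where $N$ does not depend on $j$. Choose an integer $n$ with
$c_\eta/\gamma + 2\eta/\rho \le \gamma n$. Then choose $\eps_1 > \dots > \eps_n > 0$ with
$$
\sup_j \norm{Q_{\eps_1}(x_0^j - \xd)} \le \gamma , \qquad
N C \eps_1 \le \la_{\min} , \qquad
\omega(\eps_{i+1}) \le \gamma^2 \eps_i \, .
$$
The intervals $J_i := (\gamma\eps_i , \, \omega(\eps_i)/\gamma]$ are pairwise disjoint
and do not depend on $j$.

{\bf Step 2: choice of an index.}
Consider a run with $\tau\delta_j \le \gamma\eps_n$, and drop the index $j$. By
Proposition~\ref{prop:bound}~(a), all $w_k$ lie in $B_R$ and
$\sum_{k<k^*} \norm{p_k}\norm{r_k} \le M$. Hence there is an $i$, depending on the run,
such that
\begin{equation} \label{eq:band}
\sum_{k < k^* , \ \norm{r_k} \in J_i} \norm{p_k} \norm{r_k} \ \le \ M/n \, .
\end{equation}
Put $\eps := \eps_i$. Let $m$ be the first index $k < k^*$ with
$\norm{r_k} \le \gamma\eps$ and $e_k \le \gamma$. If there is none, let $m := k^*$. In
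both cases
\begin{equation} \label{eq:m}
\norm{F(w_m) - y} \le 2\gamma\eps \qquad \text{and} \qquad
\dist(w_{k^*}, S) \le \tfrac32 \dist(w_m, S) + \gamma .
\end{equation}

{\bf Step 3: the sum of $\norm{Q_\eps s_k}$ over $k < m$.}
We divide the indices into three groups.
\begin{itemize}
\item If $\norm{r_k} > \omega(\eps)/\gamma$, then \eqref{eq:omega} gives
$\norm{Q_\eps s_k} \le (\gamma + 2\kappa) \norm{p_k} \norm{r_k}$. These indices contribute
at most $(\gamma + 2\kappa) M$.
\item If $\norm{r_k} \in J_i$, then \eqref{eq:Qs} gives
$\norm{Q_\eps s_k} \le (c_\eta/\gamma + 2\eta/\rho) \norm{p_k} \norm{r_k}$. By
\eqref{eq:band} these indices contribute at most $\gamma M$.
\item If $\norm{r_k} \le \gamma\eps$, then $e_k > \gamma$ by the choice of $m$. There are
at most $N$ such indices, and each has $\norm{s_k} \le C\gamma\eps/\la_{\min}$. They
contribute at most $\gamma$.
\end{itemize}
Lemma~\ref{lem:dist} and \eqref{eq:m} now give, for all large $j$,
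$$
\dist(w^j, S) \ \le \ \frac32 \Big( 5\gamma + \frac{2(\gamma + \kappa) M + \gamma}{1-\alpha} \Big)
+ \gamma \, .
$$
Letting $\gamma \to 0$ proves \eqref{eq:goal}.

In Assertion~(c), all steps $s_k$ are orthogonal to $N(A)$. Hence $x_0$ and $w^j$ have
the same nearest solution, and Assertion~(b) applies.
\end{proof}

\begin{remark}
The proofs use only that $s_k = G(w_k)^* p_k$, that
$q\norm{r_k} \le \la_k \norm{p_k} \le \norm{r_k}$, and that
$\ip{p_k}{r_k} \ge \norm{s_k}^2 + q \norm{p_k}\norm{r_k}$. These properties also hold for
$p_k = r_k/(\la_k + C^2)$. Theorems~\ref{th:conv} and~\ref{th:semi} therefore apply to
the Landweber iteration with these step sizes, with or without inertia.
\end{remark}

If $(\mathrm{I}_R)$ fails or cannot be checked, the output can be corrected by one step
of Bakushinskii's iteratively regularized Gauss-Newton method \cite{Bak92}. For an
analysis of that method under the cone condition, see \cite{KP18}.

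\begin{propo} \label{prop:repair}
Let (A1)--(A3) and \eqref{eq:noise} hold, $\delta > 0$ and $d(x_0) < \rho$. Let $w$ be
the output of Algorithm~\ref{alg:inLM}, let $\bar{x}$ be the solution nearest to $x_0$,
and put
$$
\hat{x}^\delta := \argmin_x \big\{ \norm{F(w) + G(w)(x - w) - y^\delta}^2
+ \delta \norm{x - x_0}^2 \big\} .
$$
Then $\hat{x}^\delta \to \bar{x}$ as $\delta \to 0$. If $x_0 - \bar{x}$ lies in the range
of $A^*$, then $\norm{\hat{x}^\delta - \bar{x}} = O(\sqrt{\delta})$.
\end{propo}
\begin{proof}
Put $L := G(w)$, $W := \delta (L^*L + \delta I)^{-1}$ and
$b := y^\delta - F(w) - L(\bar{x} - w)$. Then
$$
\hat{x}^\delta - \bar{x} \ = \ (L^*L + \delta I)^{-1} L^* b + W(x_0 - \bar{x}) .
$$
By \eqref{eq:tcc}, $\norm{b} \le (2+\tau)\delta$, so the first term is $O(\sqrt\delta)$.
Estimate \eqref{eq:comp} with $x = \xd$ and $x' = w$ gives
$$
\norm{W A^*} = \norm{A W} \ \le \ c_\eta \norm{LW} + \frac{\eta(1+\tau)\delta}{\rho - d(x_0)}
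\ = \ O(\sqrt\delta) .
$$
This proves the rate. Convergence in general follows because $\norm{W} \le 1$ and
$x_0 - \bar{x}$ lies in the closure of the range of $A^*$.
\end{proof}

\subsection{A converse result} \label{ssec:2.4}

We now show that $(\mathrm{I}_R)$ cannot be weakened. When it fails, a suitable
surrogate displaces an early iterate in an invisible direction. The difficulty is that
later steps may undo this displacement, and no stability estimate is available to
exclude that. We therefore construct the later surrogates so that the displaced
iteration stays parallel to an undisturbed one.

Throughout this subsection, (A1) holds with $\eta = 1/10$, and $0 < R < \rho/2 < \infty$.
We take $\la \ge 36 C^2$, so that Lemma~\ref{lem:gain} applies with $q = 9/10$ to all
operators of norm at most $2C$. Write $T(L) := L^*(LL^* + \la I)^{-1}$. We have
\begin{equation} \label{eq:T}
\norm{T(L)} \le \frac{1}{2\sqrt\la} , \qquad
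\norm{T(L) - \la^{-1} L^*} \le \frac{\norm{L}^3}{\la^2} , \qquad
\norm{T(L') - T(L)} \le \frac{5}{4\la} \norm{L' - L} .
\end{equation}
The last bound follows from the identity
$$
T(L') - T(L) = (L'^*L' + \la I)^{-1} \big[ \la (L' - L)^* + L'^*(L - L')L^* \big]
(LL^* + \la I)^{-1} .
$$
By \eqref{eq:equiv}, if $L$ is an $\eta'$-surrogate at $x$ and $E \in \mathcal{L}(Y)$, then
\begin{equation} \label{eq:pert}
(I + E)L \ \text{ is an } \big( \eta' + (1+\eta')\norm{E} \big)\text{-surrogate at } x .
\end{equation}

Although $G$ is discontinuous, each of its values is close to some surrogate at every
nearby point.

\begin{lemma} \label{lem:transport}
For $x, x' \in B_{\rho/2}$ there is a $\frac{9}{20}$-surrogate $L$ at $x'$ with
$\norm{L} \le \frac43 C$ and
$$
\norm{L - G(x)} \ \le \ \frac{2}{7\rho} \norm{F(x) - F(x')} \, .
$$
\end{lemma}
\begin{proof}
We argue as in Douglas' factorization lemma \cite{Dou66}. Put $a := 2/9$ and
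$b := \norm{F(x) - F(x')}/(5\rho)$. By \eqref{eq:diff}, the map
$(a G(x')h , \, b h) \mapsto (G(x) - G(x'))h$ is well defined and linear on a subspace of
$Y \times X$, with norm at most $\sqrt2$. Extend it to $Y \times X$ with the same norm.
This gives
$$
G(x) - G(x') = a U_1 G(x') + b U_2 , \qquad \norm{U_1}, \norm{U_2} \le \sqrt2 .
$$
Take $L := (I + aU_1) G(x') = G(x) - b U_2$. The claims follow from \eqref{eq:pert}, since
$a\sqrt2 < 0.315$ and $\sqrt2/5 < 2/7$.
\end{proof}

\begin{lemma} \label{lem:shadow}
Let $z_0, u_0 \in B_R$ and, for $0 \le k < m$,
$$
z_{k+1} = z_k + T(G(z_k)) \big( y - F(z_k) \big) , \qquad
u_{k+1} = u_k + T(L_k) \big( y - F(u_k) \big) + \nu_k .
$$
Here $L_k$ is given by Lemma~\ref{lem:transport} for $(x,x') = (z_k,u_k)$, and
$\sum_{k<m} \norm{\nu_k} \le \nu \le \rho/2 - R$. Then all points lie in $B_{\rho/2}$, and:
\\[1ex]
a) $\sum_{k<m} \norm{y - F(z_k)}^2 \le \la (5\rho/12)^2$ and
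$\sum_{k<m} \norm{y - F(u_k)}^2 \le \la (5\rho/9)^2$;
\\[1ex]
b) $\dist(z_m,S) \le \dist(z_k,S)$ and $\dist(u_m,S) \le \dist(u_k,S) + \nu$ for $k \le m$;
\\[1ex]
c) with $\Delta_k := u_k - z_k$, every unit vector $h$ satisfies
$$
|\ip{\Delta_m - \Delta_0}{h}| \ \le \
\Big( \frac14 + 2\sqrt{m/\la} \, \norm{Ah} \Big) \big( \norm{\Delta_0} + \nu \big) + \nu .
$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gain} with $\delta = 0$, an unperturbed step with residual $r$
decreases the squared distance to any solution by at least
$(6/5)^2 \la^{-1} \norm{r}^2$ for a $\frac1{10}$-surrogate. For a $\frac9{20}$-surrogate
the decrease is at least $(9/10)^2 \la^{-1} \norm{r}^2$. Arguing as in \eqref{eq:mink},
we obtain by induction that all points lie in $B_{\rho/2}$, together with (a) and (b).

To prove (c), put $f_k := F(u_k) - F(z_k)$ and
$\Phi := \big( \la^{-1} \sum_{k<m} \norm{f_k}^2 \big)^{1/2}$. Then
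\begin{equation} \label{eq:Delta}
\Delta_{k+1} = \Delta_k - T(G(z_k)) f_k + \xi_k + \nu_k , \qquad
\xi_k := \big[ T(L_k) - T(G(z_k)) \big] \big( y - F(u_k) \big) .
\end{equation}
By \eqref{eq:T}, Lemma~\ref{lem:transport}, Assertion~(a) and the Cauchy-Schwarz
inequality,
$$
\sum_{k<m} \norm{\xi_k} \ \le \ \frac54 \cdot \frac{2}{7\rho} \cdot \frac{5\rho}{9} \, \Phi
\ \le \ \frac{\Phi}{5} \, .
$$
Now $z_k + T(G(z_k)) f_k$ is an LM step from $z_k$ for the data $F(u_k)$, and $u_k$ is a
solution for these data. Lemma~\ref{lem:gain} therefore gives
$$
\norm{\Delta_k - T(G(z_k)) f_k}^2 \ \le \ \norm{\Delta_k}^2 - (6/5)^2 \la^{-1} \norm{f_k}^2 .
$$
Arguing once more as in \eqref{eq:mink}, we get
$\frac65 \Phi \le \norm{\Delta_0} + \frac15 \Phi + \nu$, that is,
$\Phi \le \norm{\Delta_0} + \nu$. Finally, by \eqref{eq:compA} and Assertion~(a),
$$
\sum_{k<m} |\ip{T(G(z_k)) f_k}{h}| \ \le \ \sum_{k<m} \la^{-1} \norm{f_k} \norm{G(z_k)h}
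\ \le \ \Big( \frac{11}{9} \sqrt{m/\la} \, \norm{Ah} + \frac{1}{24} \Big) \Phi .
$$
Summing \eqref{eq:Delta} and using $\frac15 + \frac1{24} \le \frac14$ proves (c).
\end{proof}

The last lemma is a subsequence splitting argument, of the kind familiar from
equi-integrability.

\begin{lemma} \label{lem:split}
Let $R' > 0$. Every sequence in $\overline{B}_{R'}$ has a subsequence of the form
$\bar{x}^j + n_j$, where $(\bar{x}^j) \subset \overline{B}_{R'}$ is a source sequence and
$(n_j)$ is invisible. If $A$ is compact and injective, $(\bar{x}^j)$ can be taken constant.
\end{lemma}
\begin{proof}
Write the sequence as $\xd + u_j$. By a diagonal argument we may assume that
$\norm{Q_{1/i} u_j}^2$ has a limit $l_i$ for each $i$, and that it differs from $l_i$ by
at most $1/j$ whenever $i \le j$. The $l_i$ decrease to some $l \ge 0$. Put
$n_j := Q_{1/j} u_j$ and $\bar{x}^j := \xd + u_j - n_j \in \overline{B}_{R'}$. Then $(n_j)$
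is invisible. The quantity $\norm{Q_{1/i}(\bar{x}^j - \xd)}^2$ vanishes for $j \le i$. For
$j > i$ it is at most $l_i - l_j + 2/j \le l_i - l + 2/i$. Hence $(\bar{x}^j)$ is a source
sequence.

If $A$ is compact and injective, every weakly null sequence is invisible. We then take
for $\bar{x}^j$ the limit of a weakly convergent subsequence.
\end{proof}

\begin{theorem}[Characterization] \label{th:converse}
Let (A1) hold with $\eta \le 1/10$, and let $0 < R < \rho/2 < \infty$. The following are
equivalent.
\begin{enumerate}[(i)]
\item $F$ satisfies $(\mathrm{I}_R)$.
\item For every surrogate derivative with constants $(1/2, 2C)$, all parameters
satisfying (A2) for these constants and (A3), every source sequence with $d(x_0^j) < R$,
and all data with $\norm{y^j - y} \le \delta_j$, $0 < \delta_j \to 0$, the outputs of
Algorithm~\ref{alg:inLM} satisfy $\dist(w^j,S) \to 0$.
\end{enumerate}
If $A$ is compact and injective, they are also equivalent to each of the following.
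\begin{enumerate}[(i)] \setcounter{enumi}{2}
\item $F$ is completely continuous on $\overline{B}_R$.
\item Statement (ii) holds for fixed initial guesses $x_0^j \equiv x_0$.
\end{enumerate}
If (i) fails, then (ii), and in the compact injective case (iv), already fails for the LM
method with any sufficiently large constant multiplier and any $\tau > 15/4$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:semi} shows that (i) implies (ii), and hence (iv).
Proposition~\ref{prop:suff}~(d) shows that (iii) implies (i). Let $A$ be compact and
injective, let (i) hold, and let $x_j \rightharpoonup x$ in $\overline{B}_R$. Then
$(x_j - x)$ is invisible, so $G(x)(x_j - x) \to 0$ by Lemma~\ref{lem:invisible}~(c). By
\eqref{eq:equiv}, $F(x_j) \to F(x)$. Thus (i) implies (iii).

It remains to prove the last statement. Assume that (i) fails, and take $\eta = 1/10$
without loss of generality. Call a sequence \emph{good} if it is a source sequence; in the
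compact injective case, require it to be constant. We pass to subsequences and discard
finitely many $j$ without changing notation.
\smallskip

{\bf Step 1: the initial guesses.}
By Lemma~\ref{lem:invisible}~(c) there are $R' < R$, points $x^j \in B_{R'}$ and an
invisible $(h_j)$ with $\inf_j \norm{G(x^j)h_j} > 0$. Split $x^j = \bar{x}^j + n_j$ as in
Lemma~\ref{lem:split}. If $G(\bar{x}^j) n_j \not\to 0$, we replace $h_j$ by $n_j$.
Otherwise $F(x^j) - F(\bar{x}^j) \to 0$ by \eqref{eq:equiv}, and \eqref{eq:comp} shows that
$G(\bar{x}^j) h_j \not\to 0$.

In both cases we obtain a good sequence $x_0^j := \bar{x}^j \in \overline{B}_{R'}$, an
invisible $(h_j)$ with $\norm{h_j} \le 1$, and $c_0 > 0$ such that
\begin{equation} \label{eq:c0}
\norm{G(x_0^j) h_j} \ge 4c_0 \qquad \text{and} \qquad \norm{y - F(x_0^j)} \ge 4c_0 .
\end{equation}
The second bound follows from the first and \eqref{eq:compA}, after decreasing $c_0$.
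\smallskip

{\bf Step 2: keeping the points distinct.}
We shall redefine $G$ at countably many iterates, so these must be distinct. Call a point
\emph{new} if it differs from $\xd$, from all $x_0^j$, and from the countably many points
constructed before it.

Let $L$ be a $\frac9{20}$-surrogate at $x$ with $\norm{L} \le \frac43 C$. For
$|t| \le 1/30$, the operator $(1+t)L$ is a $\frac12$-surrogate at $x$ of norm at most $2C$,
by \eqref{eq:pert}. Let $r = y' - F(x)$ with $\norm{r} > \tau \norm{y' - y}$. Then the step
in Lemma~\ref{lem:gain} strictly decreases the error, so $L^*r \ne 0$. By the spectral
theorem, $\ip{T((1+t)L) r}{L^*r}$ is then strictly increasing in $t$, because
$\sigma \mapsto \sigma s/(\sigma^2 s + \la)$ increases when $0 < \sigma^2 s < \la$. Hence
$x + T((1+t)L) r$ is new for all but countably many such $t$. We refer to this as
\emph{rescaling} $L$; the number $|t|$ can be taken arbitrarily small.
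\smallskip

{\bf Step 3: the displacement.}
In this step, $O(\cdot)$ refers to $\la \to \infty$ and is uniform in $j$ and in all
choices made. For $t_j \in (0, 1/j]$ put
$$
y^j := y + t_j \big( y - F(x_0^j) \big) , \qquad
x_1^j := x_0^j + (1 + t_j) \, T(G(x_0^j)) \big( y - F(x_0^j) \big) .
$$
Then $0 < \zeta_j := \norm{y^j - y} \to 0$, and $x_1^j$ is the first LM iterate for the data
$y^j$. The step is nonzero by Lemma~\ref{lem:gain}, so we can choose $t_j$ such that
$x_1^j$ is new.

Put $g_j := G(x_1^j) h_j$ and $r^j := y^j - F(x_1^j)$. Since
$\norm{x_1^j - x_0^j} = O(\la^{-1})$, estimates \eqref{eq:comp} and \eqref{eq:c0} give
$\norm{g_j} \ge 2c_0$ and $\norm{r^j} \ge 2c_0$ for large $\la$. Define
$$
E_j := \frac{\ip{\,\cdot\,}{g_j} \, r^j}{4 \norm{g_j} \norm{r^j}} , \qquad
L_\pm := (I \pm E_j) \, G(x_1^j) .
$$
By \eqref{eq:pert}, $L_\pm$ are $\frac38$-surrogates at $x_1^j$, of norm at most
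$\frac54 C$. By \eqref{eq:T}, for large $\la$,
$$
\ip{T(L_+) r^j - T(L_-) r^j}{h_j} \ = \ \frac{\norm{g_j} \norm{r^j}}{2\la} + O(\la^{-2})
\ > \ \frac{c_0^2}{\la} \, .
$$
So for one of the two signs, the point $x_2^j := x_1^j + T(L_\pm) r^j$ satisfies
\begin{equation} \label{eq:kick}
|\ip{x_2^j - \xd}{h_j}| \ > \ c_0^2/(2\la) .
\end{equation}
We rescale that operator so that $x_2^j$ is new and \eqref{eq:kick} persists. Fix
$R'' \in (R',R)$. For large $\la$, all $x_1^j$ and $x_2^j$ lie in $\overline{B}_{R''}$. From
now on $\la$ is fixed.
\smallskip

{\bf Step 4: the remaining iterates.}
Split $x_2^j = z_0^j + n_j$ by Lemma~\ref{lem:split}, with $(z_0^j) \subset \overline{B}_{R''}$
good and $(n_j)$ invisible. By Lemma~\ref{lem:invisible}~(b) and \eqref{eq:kick},
$\liminf_j \norm{n_j} > 0$. Hence the unit vectors $\hat{n}_j := n_j/\norm{n_j}$ form an
invisible sequence. Choose integers $m_j \to \infty$ so slowly that
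$$
m_j \zeta_j \to 0 \qquad \text{and} \qquad m_j \norm{A \hat{n}_j}^2 \to 0 .
$$
Put $\delta_j := m_j^{-1/3}$. Then $\zeta_j \le \delta_j$ for large $j$.

Let $(z_k^j)$ be the LM iterates for $G$ and the data $y$, starting at $z_0^j$. For one $j$
after the other, put $u_0^j := x_2^j$ and
$$
u_{k+1}^j := u_k^j + T\big( (1+t) L_k^j \big) \big( y^j - F(u_k^j) \big) , \qquad k < m_j ,
$$
where $L_k^j$ is given by Lemma~\ref{lem:transport} for $(z_k^j, u_k^j)$. This is the
recursion of Lemma~\ref{lem:shadow}. By \eqref{eq:T} we can choose $|t|$ in each step so
small that $\norm{\nu_k} \le \zeta_j/\sqrt\la$. Whenever
$\norm{y^j - F(u_k^j)} > \tau\delta_j$, we also arrange that $u_{k+1}^j$ is new. For large
$j$, Lemma~\ref{lem:shadow} applies with $\nu = m_j \zeta_j/\sqrt\la \to 0$.

By part (a) of that lemma, both sequences have a residual of order
$m_j^{-1/2} = o(\delta_j)$ with respect to $y$ at some index $k < m_j$. So both meet the
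discrepancy principle for the level $\delta_j$ before the index $m_j$.

Define $\widetilde{G}$ to be the operator used above at each $x_1^j$ and at each $u_k^j$
that precedes the stopping index, and $\widetilde{G} := G$ elsewhere. These points are
pairwise distinct and differ from all $x_0^j$. Hence $\widetilde{G}$ is a surrogate
derivative with constants $(1/2, 2C)$. The LM method with $\widetilde{G}$ and
$(x_0^j, y^j, \delta_j)$ generates $x_0^j, x_1^j, u_0^j, u_1^j, \dots$ The LM method with
$G$ and $(z_0^j, y, \delta_j)$ generates $z_0^j, z_1^j, \dots$ Assumption (A2) holds for the
constants $(1/2,2C)$ with $q = 9/10$.
\smallskip

{\bf Step 5: conclusion.}
Suppose that the outputs of both methods approach $S$. By Lemma~\ref{lem:shadow}~(b), so do
$z_{m_j}^j$ and $u_{m_j}^j$. Since $\hat{n}_j \perp N(A)$, it follows that
$\ip{u_{m_j}^j - z_{m_j}^j}{\hat{n}_j} \to 0$. On the other hand,
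Lemma~\ref{lem:shadow}~(c) with $\Delta_0 = n_j$ gives
$$
\ip{u_{m_j}^j - z_{m_j}^j}{\hat{n}_j} \ \ge \ \tfrac34 \norm{n_j} - o(1) .
$$
This is a contradiction. Both sequences of initial guesses are good, so the proof is
complete.
\end{proof}

\section{Examples} \label{sec:examples}

We look at the two kinds of problems considered in \cite{LLRW24}. The invariance
condition can hold or fail in each of them.

\subsection{A coefficient in an elliptic equation}

Let $F(c) := u$ solve $-u'' + cu = g$ on $(0,1)$ with $u(0) = u(1) = 0$. Here $c$ lies in
a small ball of $X = L^2(0,1)$ around $c^\dagger = 0$, and $g$ is chosen such that
$u^\dagger(\xi) = \sin(2\pi\xi)$. Writing $D_c$ for the differential operator, we have
$$
F'(c)h = -D_c^{-1} \big( h F(c) \big) , \qquad
F(c+h) - F(c) - F'(c)h = -D_c^{-1} \big( h \, [F(c+h) - F(c)] \big) .
$$
The operator $D_c^{-1}$ is bounded from $L^1$ to $L^2$ and from $L^2$ to
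$H^2 \subset L^\infty$. Hence (A1) holds with $G = F'$ and $\eta = O(\rho)$, both for
$Y = L^2$ and for $Y = H^2$ (compare \cite{HNS95}).

For $Y = L^2$ every $F'(c)$ is compact. By Proposition~\ref{prop:suff}~(d),
Theorem~\ref{th:semi}~(b) applies to every surrogate derivative of $F$, for all $R < \rho$.

For $Y = H^2$, the norm $\norm{F'(c)h}$ is equivalent to $\norm{h F(c)}_{L^2}$. Let $h_j$ be
the normalized indicator function of $(\frac12 - \frac1j, \frac12 + \frac1j)$. Then
$\norm{h_j F(c)}_{L^2} \to |F(c)(\frac12)|$. This limit vanishes for $c = 0$, so $(h_j)$ is
invisible. It does not vanish for $c = \eps u^\dagger$ with small $\eps \ne 0$, since
$F'(0)u^\dagger = -D_0^{-1} (u^\dagger)^2$ is negative at $\frac12$. Thus $(\mathrm{I}_R)$
fails for every $R$, because the zero of the state moves with the coefficient. For small
$\rho$, Theorem~\ref{th:converse} provides a surrogate and a source sequence for which the
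LM method does not converge.

\subsection{Neural networks} \label{ssec:nn}

The activation function of \cite{LLRW24} is the odd function $\sigma$ with $\sigma(t) = t$
on $[0,c]$ and $\sigma(t) = c + a(t-c)$ for $t \ge c$. We take $c > 0$ and
$\frac12 < a < 1$. All difference quotients of $\sigma$, and its right derivative
$\sigma'_+$, lie in $[a,1]$. As noted in \cite{LLRW24}, it follows that
\begin{equation} \label{eq:sigma}
|\sigma(t') - \sigma(t) - \sigma'_+(t)(t'-t)| \ \le \ \frac{1-a}{a} \, |\sigma(t') - \sigma(t)| .
\end{equation}

\paragraph{One layer.}
Let $F(x) = \sigma(Wx)$, where $W$ is a bounded linear operator from $X$ into an $L^2$ space
and $\sigma$ acts pointwise. This includes the network of \cite{LLRW24}. By
\eqref{eq:sigma}, $G(x) = \sigma'_+(Wx) W$ satisfies (A1) with $\rho = \infty$. So for
attainable exact data, and under (A2) and (A3), the inLM method is semi-convergent from every
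initial guess, with the nearest solution as its limit. No compactness of $W$ is needed.
Rule (b) contains the values $\alpha = 0.05$, $0.1$ and $0.2$ used for this network in
\cite{LLRW24}.

\paragraph{A hidden layer and a trainable output weight.}
Let $Z := L^2(0,1)$ and let $\phi_j(\xi) := \operatorname{sign} \sin(2^j \pi \xi)$, $j \ge 1$,
be the Rademacher functions. Let $K \in \mathcal{L}(Z)$ fix the constants and multiply by
$2^{-j}$ the Haar functions with support of length $2^{1-j}$. Then $K$ is compact,
self-adjoint and injective, and $K\phi_j = 2^{-j}\phi_j$.

Let $\Sigma$ map the ball $\norm{z} < \rho$ of $Z$ into a Hilbert space $Z'$. Suppose that
$\norm{\Sigma(z)} \le B$ and that $\Sigma$ has a surrogate derivative $\Sigma'$ with cone
constant $\tilde\eta < 1$. For $\gamma > 0$ define, from $X = \R \times Z$ to
$Y = \R \times Z' \times Z$,
\begin{equation} \label{eq:F}
\begin{aligned}
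F(t,z) & := \big( t , \ \gamma t \Sigma(z) , \ Kz \big) , \\
G(t,z)(h,\zeta) & := \big( h , \ \gamma h \Sigma(z) + \gamma t \Sigma'(z)\zeta , \ K\zeta \big) .
\end{aligned}
\end{equation}
Let $\xd = 0$ and $y = 0$. Then $A$ is compact and injective, and $\xd$ is the only solution.

To check the cone condition, write $\Delta$ for differences between $(t',z')$ and $(t,z)$.
The linearization error has only a middle component,
$\gamma \Delta t \, \Delta\Sigma + \gamma t (\Delta\Sigma - \Sigma'(z)\Delta z)$. Moreover,
$\gamma t \Delta\Sigma$ differs from the middle component of $\Delta F$ by
$\gamma \Delta t \, \Sigma(z')$. Since $|\Delta t| \le \norm{\Delta F}$, (A1) holds with cone
constant $\tilde\eta + 3\gamma B$, provided this number is below one.

We use the data
\begin{equation} \label{eq:data}
\delta_j := 2^{-j}\rho , \qquad y^j := (0, 0, \delta_j \phi_j) .
\end{equation}

\begin{theorem}[Failure of semi-convergence] \label{th:counter}
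\mbox{}\\
a) Let $\frac{1-a}{a} < \eta < 1$, $\rho := (1-a)c/4$, and
\begin{align*}
\Sigma(z) & := \tfrac{1}{\sqrt2} \big( \sigma(c+z) , \ \sigma(c-z) \big) \in Z \times Z , \\
\Sigma'(z)\zeta & := \tfrac{1}{\sqrt2} \big( \sigma'_+(c+z)\zeta , \ -\sigma'_+(c-z)\zeta \big) .
\end{align*}
For small $\gamma$, the pair \eqref{eq:F} satisfies (A1) with constant $\eta$. Let (A2) hold
with $q > 1/2$, let (A3) hold, and let $x_0 = (t_0, 0)$ with $t_0 > 0$ and $d(x_0) < \rho$.
Then the outputs for the data \eqref{eq:data} satisfy
$$
\liminf_{j\to\infty} \norm{w^j - \xd} \ \ge \
q^2 (2q-1)^2 \gamma^2 \rho \, \la_1^{-1} \, \norm{x_0 - \xd}^2 \ > \ 0 .
$$
b) For every $\eta \in (0,1)$ there are $\rho, \gamma, C > 0$ with the following property.
Given parameters satisfying (A2) and $t_0 \in (0,\rho)$, there is an operator $F$ of the form
\eqref{eq:F} that is Fr\'echet differentiable at every point of $B_\rho$, such that $G = F'$
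satisfies (A1), and the LM method with $x_0 = (t_0,0)$ and the data \eqref{eq:data} has
$\liminf_j \norm{w^j - \xd} > 0$.
\end{theorem}
\begin{proof}
{\bf Step 1: reduction to two variables.}
We shall verify the following in both cases. For each $j$ there are orthonormal
$f_1, f_2 \in Z'$ and maps $g, g' : [0,\rho) \to \R^2$ such that, at $z = b\phi_j$,
\begin{equation} \label{eq:g}
\Sigma(z) = g_1 f_1 + g_2 f_2 , \qquad \Sigma'(z)\phi_j = g_1' f_1 + g_2' f_2 , \qquad
\Sigma'(z)^* f_i = g_i' \phi_j .
\end{equation}
Moreover $g \cdot g' \le 0$, with equality at $b = 0$.

Let $w_k = (t, b\phi_j) \in B_\rho$ with $b \ge 0$ and $k < k^*$. By \eqref{eq:g}, $G(w_k)$
maps $X_j := \R \times \R\phi_j$ into
$Y_j := \R \times \operatorname{span}\{f_1,f_2\} \times \R\phi_j$, and its adjoint maps $Y_j$
into $X_j$. As $r_k \in Y_j$, the next iterate has the form $x_{k+1} = (u, (b+\beta)\phi_j)$.
The pair $(u,\beta)$ minimizes
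$$
u^2 + \gamma^2 |u g + t\beta g'|^2 + 4^{-j} (b + \beta - \rho)^2 + \la_k \big( (u-t)^2 + \beta^2 \big) .
$$
The normal equations read
$$
\mathsf{M} \begin{pmatrix} u \\ \beta \end{pmatrix}
= \begin{pmatrix} \la_k t \\ 4^{-j}(\rho - b) \end{pmatrix} , \qquad
\mathsf{M}_{12} = \mathsf{M}_{21} = \gamma^2 t \, g \cdot g' .
$$
Here $\mathsf{M}$ is the matrix of $G(w_k)^* G(w_k) + \la_k I$ on $X_j$, so its eigenvalues
lie in $[\la_k, \la_k/q]$. Cramer's rule gives
\begin{equation} \label{eq:beta}
\beta \ = \ \frac{\mathsf{M}_{11} 4^{-j}(\rho - b) - \la_k \gamma^2 t^2 \, g \cdot g'}{\det \mathsf{M}}
\ > \ \frac{q^2 \gamma^2 t^2}{\la_k} \, |g \cdot g'| \ \ge \ 0 .
\end{equation}
By Proposition~\ref{prop:bound}, all $w_k$ lie in $B_\rho$. By induction, the iterates stay in
$X_j$, and their $\phi_j$-coordinate does not decrease along $w_0, x_1, w_1, x_2, \dots$

For $k = 0$ we have $\mathsf{M}_{12} = 0$, so $q t_0 \le u \le t_0$. Hence
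$w_1 = (t_1, b_j\phi_j)$ with $b_j > 0$. In case (a), $t_1 \ge 2u - t_0 \ge (2q-1)t_0$. In case
(b), $t_1 = u \ge q t_0$. Since $\norm{r_0} \ge t_0$ and $\norm{r_1} \ge t_1$, we have
$k^* \ge 2$ for large $j$. Now \eqref{eq:beta} for $k = 1$ and monotonicity give
\begin{equation} \label{eq:lower}
\norm{w^j - \xd} \ \ge \ q^2 \gamma^2 t_1^2 \la_1^{-1} \, |g(b_j) \cdot g'(b_j)| .
\end{equation}

{\bf Step 2: proof of (a).}
By \eqref{eq:sigma} we can take $\tilde\eta = (1-a)/a$, so (A1) holds for small $\gamma$. Put
$f_1 := (1,1)/\sqrt2$ and $f_2 := (\phi_j, -\phi_j)/\sqrt2$. For $0 < b < \rho$,
$$
\sigma(c \pm b\phi_j) = c - \tfrac{1-a}{2} b \pm \tfrac{1+a}{2} b \phi_j , \qquad
\sigma'_+(c \pm b\phi_j) = \tfrac{1+a}{2} \mp \tfrac{1-a}{2} \phi_j .
$$
Thus \eqref{eq:g} holds with $g(b) = (c - \frac{1-a}{2} b , \, \frac{1+a}{2} b)$, with $g'$ its
derivative for $b > 0$, and with $g'(0) = (0,a)$. For $0 < b < \rho$,
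$$
g \cdot g' \ = \ -\tfrac{1-a}{2} c + \tfrac{1+a^2}{2} b \ \le \ -\rho .
$$
The claim follows from \eqref{eq:lower}.

{\bf Step 3: proof of (b).}
Put $b_j := 4^{-j}\rho / (\la_0 + \gamma^2 t_0^2 + 4^{-j})$. Choose smooth functions
$\psi_j : \R \to [0, b_j/j]$ that vanish on $(-\infty, b_j/2]$ and satisfy
$0 \le \psi_j' \le 1 = \psi_j'(b_j)$. Fix a smooth $\chi : \R \to [0,1]$ that vanishes on
$(-\infty, 3/4]$ and equals one near $1$. Let $\psi(0) := 0$ and
$$
\psi(z) := \sum_j \chi\Big( \frac{\ip{z}{\phi_j}}{\norm{z}} \Big) \, \psi_j \big( \ip{z}{\phi_j} \big) ,
\qquad
\Sigma(z) := \Big( \sqrt{1 - \norm{z}^2 - \rho\psi(z)} , \ z \Big) \in \R \times Z .
$$
Since $3/4 > 1/\sqrt2$, at most one term of the sum is nonzero near any $z \ne 0$. So $\psi$ is
smooth away from zero, $0 \le \psi(z) \le \norm{z}$, and
$\norm{\nabla\psi} \le 1 + \norm{\chi'}_\infty$. The $j$-th term vanishes for
$\norm{z} \le b_j/2$ and never exceeds $2\norm{z}/j$. Hence $\psi(z) = o(\norm{z})$, and $\psi$
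is Fr\'echet differentiable at zero with derivative zero.

For $\rho \le 1/2$, the map $\Sigma$ is therefore Fr\'echet differentiable on its ball, with
$\norm{\Sigma} \le 1$. Its first component has Lipschitz constant $O(\rho)$ and its second
component is $z$. So its derivative satisfies the cone condition with $\tilde\eta = O(\rho)$.
These bounds do not depend on the $b_j$. We can thus fix $\rho$, $\gamma$ and $C$ in terms of
$\eta$ alone.

We have $\nabla\psi(b\phi_j) = \psi_j'(b)\phi_j$ for $b \ge 0$. Hence \eqref{eq:g} holds with
$f_1 = (1,0)$, $f_2 = (0,\phi_j)$ and
$$
g(b) = \Big( \sqrt{1 - b^2 - \rho\psi_j(b)} , \ b \Big) , \qquad
g \cdot g' = -\tfrac12 \rho \, \psi_j'(b) .
$$
By \eqref{eq:beta} for $k = 0$, the $\phi_j$-coordinate of $w_1 = x_1$ is exactly the number
$b_j$ chosen above. So $|g(b_j) \cdot g'(b_j)| = \rho/2$, and \eqref{eq:lower} completes the
proof.
\end{proof}

\begin{remark}
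The lower bound \eqref{eq:lower} holds for all $x_k$ with $2 \le k \le k^*$ as well. The second
iterates have no convergent subsequence as $j \to \infty$. So neither the stability theorem nor
the semi-convergence theorem \cite[Theorems~2.14 and~2.15]{LLRW24} extends to bounded
surrogates, even for $\alpha = 0$. For the LM method, part (a) also shows that the quadratic
dependence on the initial error in Theorem~\ref{th:semi}~(a) cannot be improved.
\end{remark}

\section{Final remarks and conclusions} \label{sec:conclusions}

A bounded surrogate derivative with the cone condition suffices for convergence with exact
data (Theorem~\ref{th:conv}), but not for semi-convergence (Theorem~\ref{th:counter}). The
invariance condition $(\mathrm{I}_R)$ closes the gap (Theorem~\ref{th:semi}). For
$\eta \le 1/10$ and $R < \rho/2$, it is exactly the condition under which all surrogates of
constant $1/2$ give uniform convergence on source sets (Theorem~\ref{th:converse}).

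The failure is an infinite dimensional effect, by Proposition~\ref{prop:suff}~(a). It is
nevertheless present in discretizations that are refined as the noise decreases. The $j$-th run
in Theorem~\ref{th:counter} takes place on a uniform grid of width $2^{-j}$, at a noise level
proportional to that width.

Two questions remain open. We have not proved the converse for cone constants between $1/10$
and $1$; the restriction comes from Lemmas~\ref{lem:transport} and~\ref{lem:shadow}. And unless
$A$ is compact and injective, our converse concerns uniform convergence on source sets. The
exact condition for fixed initial guesses may then be weaker than $(\mathrm{I}_R)$.

\begin{thebibliography}{99}

\bibitem{AA01}
F.~Alvarez and H.~Attouch, \emph{An inertial proximal method for maximal monotone operators
via discretization of a nonlinear oscillator with damping}, Set-Valued Anal. \textbf{9} (2001),
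3--11.

\bibitem{BMG26}
H.~Bajpai, G.~Mittal, and A.K. Giri, \emph{Damped stochastic mirror descent for non-smooth
ill-posed problems in Banach space}, arXiv:2610.38258 (2026).

\bibitem{Bak92}
A.B. Bakushinskii, \emph{On a convergence problem of the iterative-regularized Gauss-Newton
method}, Zh. Vychisl. Mat. i Mat. Fiz. \textbf{32} (1992), 1503--1509.

\bibitem{CN19a}
C.~Clason and V.H. Nhu, \emph{Bouligand-Landweber iteration for a non-smooth ill-posed
problem}, Numer. Math. \textbf{142} (2019), 789--832.

\bibitem{CN19b}
C.~Clason and V.H. Nhu, \emph{Bouligand-Levenberg-Marquardt iteration for a non-smooth
ill-posed inverse problem}, Electron. Trans. Numer. Anal. \textbf{51} (2019), 274--314.

\bibitem{Dou66}
R.G. Douglas, \emph{On majorization, factorization, and range inclusion of operators on Hilbert
space}, Proc. Amer. Math. Soc. \textbf{17} (1966), 413--415.

\bibitem{Han97}
M.~Hanke, \emph{A regularizing Levenberg-Marquardt scheme, with applications to inverse
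groundwater filtration problems}, Inverse Problems \textbf{13} (1997), 79--95.

\bibitem{HNS95}
M.~Hanke, A.~Neubauer, and O.~Scherzer, \emph{A convergence analysis of the Landweber iteration
for nonlinear ill-posed problems}, Numer. Math. \textbf{72} (1995), 21--37.

\bibitem{KNS08}
B.~Kaltenbacher, A.~Neubauer, and O.~Scherzer, \emph{Iterative regularization methods for
nonlinear ill-posed problems}, de Gruyter, Berlin, 2008.

\bibitem{KP18}
B.~Kaltenbacher and M.L. Previatti de Souza, \emph{Convergence and adaptive discretization of
the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach
space}, Numer. Math. \textbf{140} (2018), 449--478.

\bibitem{Kug03}
P.~K\"ugler, \emph{A derivative-free Landweber iteration for parameter identification in certain
elliptic PDEs}, Inverse Problems \textbf{19} (2003), 1407--1426.

\bibitem{LLRW24}
A.~Leit\~ao, D.A. Lorenz, J.C. Rabelo, and M.~Winkler, \emph{On inertial Levenberg-Marquardt
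type methods for solving nonlinear ill-posed operator equations}, arXiv:2406.07044 (2024).

\bibitem{RJ20}
R.~Real and Q.~Jin, \emph{A revisit on Landweber iteration}, Inverse Problems \textbf{36}
(2020), 075011.

\bibitem{Sch95}
O.~Scherzer, \emph{Convergence criteria of iterative methods based on Landweber iteration for
solving nonlinear problems}, J. Math. Anal. Appl. \textbf{194} (1995), 911--933.

\end{thebibliography}

\end{document}
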